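\documentclass[11pt,a4paper]{article}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm,enumerate}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\LL}{\mathbb{L}^2}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Lower and Upper Bounds for the Sampling Error of Regression Schemes for the Backward Stochastic Heat Equation on a Cube}
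\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The known discretizations of the backward stochastic heat equation converge with rate $h+\tau^{1/2}$ when conditional expectations are computed exactly. We ask which accuracy is possible when they must be learned from $M$ samples of the terminal function, taken independently of the driving path. The domain is $(0,\pi)^d$. The forward heat equation is driven by one Wiener process with a fixed symmetric, nondegenerate profile, and the terminal function ranges over the unit ball of $C^r$. At a fixed time $0<t<T$, the least worst-case error of all adaptive randomized methods is $M^{-1/2+o(1)}$ for $d=1$, and $\exp(-(\log M)^{1/2+o(1)})$ for $d=2$. For every $d\geq 3$ it is
\[
\exp\Bigl(-(\pi r+o(1))\sqrt{\kappa^{-1}\log M}\Bigr)\,,\qquad \kappa=\log\frac{\tanh 4T}{\tanh 4(T-t)}\,.
\]
Thus, for $d\geq2$, no such scheme has an algebraic rate in $M$ on this class, even if its error constant may grow polynomially under mesh refinement. The same obstruction holds for linear-quadratic control with a random terminal target.
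\end{abstract}

\medskip
\noindent{\bf Keywords:} lower error bound, backward stochastic heat equation, conditional expectation, regression, exponential sums, stochastic linear quadratic problem

\medskip
\noindent{\bf AMS 2020 subject classification:} 65C30, 60H15, 65Y20, 93E20

\section{Introduction}

Let $D=(0,\pi)^d$ and $T>0$, let $W$ be a real-valued Wiener process, and fix $\sigma\in\HH^1_0\cap\HH^2$. Denote by $X$ the solution to the stochastic heat equation ({\bf SPDE} for short)
\begin{equation}\label{spde}
\mathrm{d}X(t)=\Delta X(t)\rd t+\sigma\rd W(t)\quad\forall\,t\in[0,T]\,,\qquad X(0)=0\,,
\end{equation}
with homogeneous Dirichlet data. Our goal is to find out how many samples of a smooth map $g:\LL\to\LL$ are needed to approximate the solution $(Y,Z)$ to the backward stochastic heat equation ({\bf BSPDE} for short)
\begin{equation}\label{bspde}
\mathrm{d}Y(t)=-\Delta Y(t)\rd t+Z(t)\rd W(t)\quad\forall\,t\in[0,T]\,,\qquad Y(T)=g\bigl(X(T)\bigr)\,.
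\end{equation}
Throughout, $\sigma$ satisfies the symmetry and nondegeneracy assumption {\bf (A)} of Section~\ref{s:not}. An example is $\sigma(x)=\prod_{i=1}^d x_i(\pi-x_i)$.

Prohl and Wang \cite{PW} discretize the backward stochastic heat equation by finite elements and the implicit Euler method. For data with sufficient spatial and Malliavin regularity they prove the strong rate $h+\tau^{1/2}$. This rate is unconditional, in that $h$ and $\tau$ may tend to zero independently. Each step of their scheme contains a conditional expectation, which the analysis treats as exact. In computations it is replaced by a regression estimator built from $M$ samples; see \cite{GLW,BD} for BSDEs, and \cite{DP,PWbook} for {\bf BSPDE}s, where this step is reported to be very costly. The natural completion of the result in \cite{PW} would be an estimate
\begin{equation}\label{hope}
\Bigl(\E\bigl[\|Y(t)-Y^M_{h\tau}(t)\|_{\LL}^2\bigr]\Bigr)^{1/2}\leq C\bigl(h+\tau^{1/2}+M^{-\gamma}\bigr)
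\end{equation}
for some estimator and some $\gamma>0$, with $C$ independent of $h$, $\tau$ and $M$.

The closest known results come from operator learning. Maps of finite smoothness on a Hilbert space with a Gaussian measure cannot be recovered from samples at an algebraic rate; see Kovachki, Lanthaler and Mhaskar \cite{KLM}, and Adcock, Griebel and Maier \cite{AGM}. For noisy samples and exponentially decaying covariance spectra, Adcock, Maier and Parhi \cite{AMP} determine the logarithm of the minimax risk up to constant factors. Liu \cite{Liu} obtains sharp orders for algebraically decaying spectra. These works correspond to $t=T$, and they do not decide \eqref{hope} for $t<T$. Indeed, a scheme does not have to learn $g$, but only a Gaussian average of $g$. In any finite dimension, with nondegenerate Gaussian noise, this average can be learned at rate $M^{-1/2}$ with the likelihood ratio weights of Broadie and Glasserman \cite{BG}. The only lower bounds we know of for $t<T$ come from quadrature \cite{Bak,CDMR}, and they are algebraic.

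Our first goal is to settle this question. Let $e_M(t)$ be the least worst-case error for $Y(t)$ which is attainable with $M$ samples of $g$, where $g$ ranges over the unit ball of $C^r$; see Definition~\ref{d:method}. Theorem~\ref{t:main} shows that, for fixed $0<t<T$ and $M\to\infty$,
\begin{equation}\label{result}
e_M(t)=\begin{cases}
M^{-1/2+o(1)} & d=1\,,\\[1mm]
\exp\bigl(-(\log M)^{1/2+o(1)}\bigr) & d=2\,,\\[1mm]
\exp\bigl(-(\pi r+o(1))\sqrt{\kappa(t)^{-1}\log M}\,\bigr) & d\geq3\,,
\end{cases}
\qquad \kappa(t):=\log\frac{\tanh 4T}{\tanh 4(T-t)}\,.
\end{equation}
On an interval, a single Wiener process therefore smooths enough to restore the Monte Carlo rate, although the state space is infinite-dimensional. For $d\geq2$, estimate \eqref{hope} fails on this class for every estimator, and for data which have the Malliavin regularity required in \cite{PW}. For completeness we also treat $t=T$. There $-\log e_M(T)$ has order $(\log M)^{1/3}$ for every $d$, provided the coefficients of $\sigma$ decay at most polynomially.

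The threshold between $d=1$ and $d=2$ is familiar from null controllability by one scalar control \cite{FR71,AI}, which is equivalent to the strong Feller property of \eqref{spde}; see \cite{DZ}. This qualitative fact gives no lower bound for the rate. We bound the number of samples from both sides by integrals of a Christoffel function for exponential sums, and then compute the growth of that function. The lower bound uses Bakhvalov's random signs \cite{Bak}, with flat-topped bumps as in \cite{KLM}. The upper bound uses the weights of \cite{BG}, truncated as in \cite{Ion}. It is guided by the principle of Chatterjee and Diaconis \cite{CD} that the sample size in importance sampling is the exponential of a relative entropy.

Our second goal is to draw the consequences for space-time discretizations, for the component $Z$, and for the linear-quadratic control problem ({\bf SLQ} for short) of \cite{PW} when its terminal target is random.

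Three restrictions should be kept in mind. First, we work on a cube because we need to know the spectrum. Convex polyhedra with $d\leq3$ are admitted in \cite{PWbook}, whereas \cite{PW} assumes a $C^2$ boundary, and we make no claim for such domains. Second, the samples are taken independently of the path $W$, as in a regression scheme. Nested simulation, which calls $g$ anew for every path, is not covered. Third, the lower bounds concern the worst case over a class of maps $g$. They do not apply to affine $g$, for which conditional expectations can be computed exactly; cf.~\cite[Section 3.4.1]{PWbook}.

Section~\ref{s:pre} fixes the setting and introduces two integrals $I_0$ and $I_1$. Section~\ref{s:bounds} bounds $e_M(t)$ in terms of them. In Section~\ref{s:rates} we determine their growth and prove \eqref{result}. Section~\ref{s:cons} contains the consequences for discretizations and for {\bf SLQ}.

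\section{Preliminaries}\label{s:pre}

\subsection{Notation --- the noise profile and its spectrum}\label{s:not}

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and scalar product of $\LL=L^2(D)$. The Dirichlet Laplacian $\Delta$ has domain $\HH^1_0\cap\HH^2$. The process $W$ lives on $(\Omega,\F,\mathbb P)$ and generates the augmented filtration $\{\F_t\}$. The letters $c,C$ denote positive constants which may depend on $d,r,T,t,\sigma$, but not on $M$, $g$, or the parameter $\eps$ below. We always abbreviate
\[
\delta:=T-t\,,\qquad L:=\log(1/\eps)\,.
\]

The eigenfunction $\prod_i\sin(k_ix_i)$ is invariant under all reflections $x_i\mapsto\pi-x_i$ if and only if all $k_i$ are odd. The corresponding eigenvalues of $-\Delta$, counted without multiplicity, form the set
\[
\Lambda:=\{k_1^2+\dots+k_d^2:\ k_1,\dots,k_d\ \text{odd}\}\subset d+8\N_0\,.
\]
By Gauss's theorem that every nonnegative integer is a sum of three triangular numbers,
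\begin{equation}\label{gauss}
\Lambda=d+8\N_0\qquad\text{if } d\geq3\,.
\end{equation}
For $d=2$, the set $\Lambda$ consists of the numbers $2m$, where $m$ is an odd sum of two squares. By Landau's theorem \cite{Lan}, the number of sums of two squares up to $x$ is asymptotic to a positive multiple of $x/\sqrt{\log x}$. Since $m$ is a sum of two squares if and only if $2m$ is, the same holds for the odd ones, and hence for $\Lambda$. Summing over dyadic blocks gives
\begin{equation}\label{landau}
\lim_{x\to\infty}\ \sum_{\lambda\in\Lambda,\ x<\lambda\leq x^{1+\beta}}\lambda^{-1}=\infty\qquad\forall\,\beta>0\,,\quad\text{if } d=2\,.
\end{equation}

The following assumption is in force in all results.

\medskip
\noindent{\bf (A)} The deterministic function $\sigma\in\HH^1_0\cap\HH^2$ is invariant under all reflections $x_i\mapsto\pi-x_i$. For every $\lambda\in\Lambda$, the norm $\sigma_\lambda$ of its projection onto the eigenspace of $\lambda$ is positive, and $\lambda^{-1}\log\sigma_\lambda\to0$ as $\lambda\to\infty$ in $\Lambda$.
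\medskip

Thus $\sigma=\sum_{\lambda\in\Lambda}\sigma_\lambda\phi_\lambda$ with orthonormal functions $\phi_\lambda$ satisfying $-\Delta\phi_\lambda=\lambda\phi_\lambda$. In particular, $\phi_d$ is a first eigenfunction. Since $x(\pi-x)=\frac8\pi\sum_{k\text{ odd}}k^{-3}\sin kx$, the profile $\prod_ix_i(\pi-x_i)$ satisfies {\bf (A)}, with $\sigma_\lambda\geq\lambda^{-3d/2}$.

\subsection{The backward stochastic heat equation --- sampling methods and their minimal error}\label{s:model}

Fix an integer $r\geq1$. Let $\G_r$ be the set of $r$ times continuously Fr\'echet differentiable maps $g:\LL\to\LL$ with $\|g^{(j)}(x)\|\leq1$ for all $x\in\LL$ and $0\leq j\leq r$, in the norm of $j$-linear maps. Let $\G_r^0$ be the subset of maps of the form $g=\psi\,\phi_d$, with real-valued $\psi$. The first component of the variational solution to \eqref{bspde} is
\begin{equation}\label{Yrep}
Y(t)=e^{\delta\Delta}\,\E\bigl[g(X(T))\,\big|\,\F_t\bigr]\,.
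\end{equation}

\begin{definition}\label{d:method}
A {\em method with $M$ samples} uses a random element $\omega'$ which is independent of $W$. It successively chooses points $x_1,\dots,x_M\in\LL$, and receives $g^{(j)}(x_m)$ for $0\leq j\leq r$. Each point may depend on $\omega'$ and on the earlier answers. From $\omega'$ and all answers it forms an output $\widehat Y\in L^2(\Omega;\LL)$. All these dependencies are measurable, and otherwise arbitrary. With $\E'$ denoting the expectation in $\omega'$, we set
\[
e_M(t):=\inf_{\text{methods}}\ \sup_{g\in\G_r}\Bigl(\E'\E\bigl[\|Y(t)-\widehat Y\|^2\bigr]\Bigr)^{1/2}\qquad 0<t\leq T\,.
\]
We define $e^0_M(t)\leq e_M(t)$ in the same way, with $\G_r^0$ in place of $\G_r$.
\end{definition}

This includes every scheme which simulates $M$ discrete trajectories, evaluates $g$ at their end points, and then fits regression functions to these data backwards in time. The meshes, the trial functions, and the computing time are unrestricted.

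The number $e_M(t)$ also governs the errors on all of $[0,t]$. We may assume that $\widehat Y$ is $\F_t$-measurable, since conditioning does not increase the error. Let $(\widehat Y(\cdot),\widehat Z)$ solve the equation in \eqref{bspde} on $[0,t]$, with terminal value $\widehat Y$. By It\^o's formula, for $0\leq s\leq t$,
\begin{equation}\label{energy}
\E\Bigl[\|Y(s)-\widehat Y(s)\|^2+\int_s^t2\|\nabla(Y-\widehat Y)(u)\|^2+\|(Z-\widehat Z)(u)\|^2\rd u\Bigr]=\E\bigl[\|Y(t)-\widehat Y\|^2\bigr]\,.
\end{equation}

\subsection{The stochastic heat equation --- the role of exponential sums}\label{s:exp}

Let $\cE$ be the space of finite real sums $f(s)=\sum_{\lambda\in\Lambda}a_\lambda e^{-\lambda s}$, and $\cE_J$ the subspace in which only $\lambda\leq J$ occur. For $f\in\cE$ put
\[
c_f:=\sum_{\lambda}\frac{a_\lambda}{\sigma_\lambda}\phi_\lambda\,,\qquad |f|_\nu:=\|(-\Delta)^{-\nu}c_f\|\qquad \nu\in\{0,1\}\,.
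\]
Then $f(s)=(c_f,e^{s\Delta}\sigma)$, and consequently
\begin{equation}\label{split}
\bigl(c_f,X(T)\bigr)=\int_0^tf(T-s)\rd W(s)+\int_t^Tf(T-s)\rd W(s)\,.
\end{equation}
The first term is $\F_t$-measurable, with variance $\int_\delta^Tf^2\rd s$. The second is independent of $\F_t$, with variance $\int_0^\delta f^2\rd s$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{ell1}
\sum_\lambda|a_\lambda|\leq\|\Delta\sigma\|\,|f|_1\leq\|\Delta\sigma\|\,|f|_0\,.
\end{equation}

Let $0<t\leq T$ and $\eps>0$; if $t<T$ we also allow $\eps=0$. We define a regularized reciprocal Christoffel function and its integral by
\begin{equation}\label{KI}
K_\nu(s,\eps):=\sup_{0\neq f\in\cE}\frac{f(s)^2}{\int_0^sf^2\rd u+\eps^2|f|_\nu^2}\,,\qquad
I_\nu(\eps):=\frac12\int_\delta^TK_\nu(s,\eps)\rd s\,.
\end{equation}
Both are nonincreasing in $\eps$. For $\eps>0$, estimate \eqref{ell1} gives
\begin{equation}\label{trivial}
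K_0(s,\eps)\leq K_1(s,\eps)\leq\|\Delta\sigma\|^2\eps^{-2}\,.
\end{equation}
Consider the positive definite quadratic forms
\[
A(f):=\int_\delta^Tf^2\rd s\,,\qquad B(f):=\int_0^\delta f^2\rd s+\eps^2|f|_\nu^2\,.
\]
A subspace $V\subset\cE$ of dimension $n$ has a basis $f_1,\dots,f_n$ which is orthonormal for $B$ and orthogonal for $A$. We write $A(f_k)=b_k^2$ with $b_1\geq\dots\geq b_n>0$, and call $\{(f_k,b_k)\}$ a {\em canonical system} of $(V,\nu,\eps)$.

\begin{lemma}\label{l:det}
We have $I_\nu(\eps)=\sup_V\frac12\sum_k\log(1+b_k^2)$, where $V$ runs through the finite-dimensional subspaces of $\cE$.
\end{lemma}

\begin{proof}
For $s\in[\delta,T]$, let $G(s)$ be the Gram matrix of $f_1,\dots,f_n$ for the form $\int_0^sf^2\rd u+\eps^2|f|^2_\nu$. Put $v(s)=(f_k(s))_{k}$. Then $G'=vv^\top$, so that $(\log\det G)'=v^\top G^{-1}v$. The latter is the supremum in \eqref{KI}, restricted to $V$. Moreover, $G(\delta)$ is the identity and $G(T)=\operatorname{diag}(1+b_k^2)$. Integration gives $\frac12\sum_k\log(1+b_k^2)\leq I_\nu(\eps)$. For $V=\cE_J$ and $J\to\infty$, the left-hand side tends to $I_\nu(\eps)$ by monotone convergence.
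\end{proof}

The sum in Lemma~\ref{l:det} is the usual expression for a Gaussian mutual information. Hence $I_\nu(\eps)$ measures how much $X(T)$, observed at resolution $\eps$, reveals about $\F_t$.

\section{Bounds for the minimal sampling error in terms of $I_0$ and $I_1$}\label{s:bounds}

The main results of this section are Theorems~\ref{t:lower} and~\ref{t:upper}. Roughly, they say that $\exp(I_0(\eps))$ samples are necessary for accuracy $\eps^r$, and that $\exp(I_1(\eps))$ samples suffice.

\subsection{The lower bound --- terminal data with random signs}

We start with a version of Bakhvalov's argument.

\begin{lemma}\label{l:signs}
Let $\psi_i:\LL\to\R$, $i\in\mathcal I$, be finitely many functions with pairwise disjoint supports and $\psi_i\phi_d\in\G^0_r$. Put $\beta_i:=\E\bigl[\,|\E[\psi_i(X(T))|\F_t]|^2\bigr]$. Then
\[
e_M^0(t)^2\geq e^{-2d\delta}\min_{\mathcal J\subset\mathcal I,\ \#\mathcal J\leq M}\ \sum_{i\in\mathcal I\setminus\mathcal J}\beta_i\,.
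\]
\end{lemma}

\begin{proof}
Let $\theta_i$ be independent uniform signs. The map $g=\sum_i\theta_i\psi_i\phi_d$ belongs to $\G_r^0$, and by \eqref{Yrep},
\[
Y(t)=e^{-d\delta}\sum_i\theta_i\,\E\bigl[\psi_i(X(T))\big|\F_t\bigr]\phi_d\,.
\]
Fix a method and $\omega'$. Each sample point lies in at most one support, and the answer is determined by the corresponding sign. We disclose this sign. The sign vectors which lead to a given sequence of disclosures are those with prescribed values on some set $\mathcal J$ with $\#\mathcal J\leq M$. On this event $\widehat Y$ is fixed, while the remaining signs are independent and uniform. The conditional mean of the squared error is therefore at least the conditional variance of $Y(t)$ in $L^2(\Omega;\LL)$, which is $e^{-2d\delta}\sum_{i\notin\mathcal J}\beta_i$. It remains to average over the disclosures and over $\omega'$.
\end{proof}

\begin{proposition}\label{p:lower}
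Let $0<t\leq T$ and $0<\eps\leq1$. Let $\{(f_k,b_k)\}_{k=1}^n$ be a canonical system of $(V,0,\eps)$, with $n\geq1$. Then
\[
M\leq\frac14\prod_{k=1}^n\frac{b_k}{8n}\qquad\text{implies}\qquad e_M^0(t)\geq c\,\Bigl(\frac{\eps}{\sqrt n}\Bigr)^r\,,
\]
where $c>0$ depends only on $d$, $r$ and $T$.
\end{proposition}

\begin{proof}
{\bf Step 1.} Define $R:\LL\to\R^n$ by $Rx=((c_{f_k},x))_{k}$. Since $\|R^*y\|=|\sum_ky_kf_k|_0\leq|y|/\eps$, we have $\|R\|\leq1/\eps$. By \eqref{split}, $RX(T)=S+N$. Here $S$ is $\F_t$-measurable with law $\mathcal N(0,\operatorname{diag}(b_k^2))$, and $N$ is centered and independent of $\F_t$, with $\E[N_k^2]\leq1$.

Let $\ell=8n$. Choose $\chi\in C_c^\infty((0,\ell))$ with $0\leq\chi\leq1$ and $\chi=1$ on $[1,\ell-1]$, whose derivatives up to order $r$ are bounded in terms of $r$ only. For a shift $v\in[0,\ell)^n$ and $i\in\mathbb Z^n$ put
\[
\chi_i^v(y):=\prod_{k=1}^n\chi(y_k-v_k-\ell i_k)\,.
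\]
Each partial derivative of order $j\leq r$ is bounded by a constant $C_r\geq1$. So the $j$-th derivative has norm at most $C_rn^{j/2}$. With $\mu:=C_r^{-1}(\eps/\sqrt n)^r$, any finite family of the functions $\psi_i:=\mu\,\chi_i^v\circ R$ is thus admissible in Lemma~\ref{l:signs}. If $N'$ is a copy of $N$ which is independent of $(S,N)$, then
\[
\beta_i=\mu^2\,\E\bigl[\chi_i^v(S+N)\,\chi_i^v(S+N')\bigr]\,.
\]

\noindent{\bf Step 2.} The density of $S+N$ is bounded by $\prod_kb_k^{-1}$. Therefore
\begin{equation}\label{betamax}
\beta_i\leq\mu^2\prod_{k=1}^n\frac{\ell}{b_k}\leq\frac{\mu^2}{4M}\,.
\end{equation}
Now let $v$ be uniformly distributed, and fix $y,y'\in\R^n$. We have $\sum_i\chi_i^v(y)\chi_i^v(y')=1$ unless, for some $k$, the lattice $v_k+\ell\mathbb Z$ comes within distance $1$ of the segment between $y_k$ and $y'_k$. For each $k$ this has probability at most $(2+|y_k-y_k'|)/\ell$. Since $\E[|N_k-N_k'|]\leq\sqrt2$, the average of $\sum_i\beta_i$ over $v$ is at least
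\[
\mu^2\Bigl(1-\frac{n(2+\sqrt2)}{\ell}\Bigr)>\frac{\mu^2}2\,.
\]
Hence there are a shift $v$ and a finite set $\mathcal I$ with $\sum_{i\in\mathcal I}\beta_i\geq\mu^2/2$. Lemma~\ref{l:signs} and \eqref{betamax} give $e_M^0(t)^2\geq e^{-2dT}\mu^2/4$.
\end{proof}

\begin{theorem}\label{t:lower}
Let $0<t<T$. There exist $c,C_*>0$ such that, for $L\geq2$ and $M\geq1$,
\[
\log M\leq I_0(\eps)-C_*L\log L\qquad\text{implies}\qquad e^0_M(t)\geq c\,\eps^rL^{-r/2}\,.
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{l:det} and \eqref{trivial}, there is a canonical system of some $(V,0,\eps)$ with $\frac12\sum_k\log(1+b_k^2)\geq I_0(\eps)-1$. Suppose that the coefficients of $f\in V$ vanish at the $k$ smallest elements of $\Lambda$. Then only $\lambda\geq8k$ occur, and \eqref{ell1} yields $A(f)\leq Ce^{-16k\delta}|f|_0^2$. The min-max principle gives
\[
b_{k+1}\leq Ce^{L-8k\delta}\,,\qquad\text{and thus}\qquad\sum_k\min\{1,b_k^2\}\leq CL\,.
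\]
In particular, the number $n$ of indices with $b_k\geq1$ is at most $CL$. From $\log(1+b^2)\leq2\log^+b+\min\{1,b^2\}$ we obtain $\sum_{k\leq n}\log b_k\geq I_0(\eps)-CL$. If $C_*$ is large enough, the hypothesis therefore forces $n\geq1$ and $M\leq\frac14\prod_{k\leq n}b_k/(8n)$. We conclude by Proposition~\ref{p:lower}, applied to the span of $f_1,\dots,f_n$.
\end{proof}

\subsection{The upper bound --- a regularized likelihood ratio estimator}

\begin{theorem}\label{t:upper}
Let $0<t\leq T$ and $\eps>0$, or let $0<t<T$ and $\eps=0$. For all $0<\theta\leq1$ and $M\geq1$,
\[
e_{rM}(t)\leq C\eps^r+C\exp\Bigl(\frac\theta2\bigl[(1+\theta)I_1(\eps)-\log M\bigr]\Bigr)\,,
\]
where $C$ depends only on $r$.
\end{theorem}

The method constructed in the proof uses only values of $g$ at nonadaptive points, and its output is a function of $X(t)$.

\begin{proof}
{\bf Step 1.} Let $P_J$ be the projection onto $\operatorname{span}\{\phi_\lambda:\lambda\leq J\}$. Put $\xi=\sum_{\lambda\leq J}\lambda^{-1}\gamma_\lambda\phi_\lambda$, with standard normal $\gamma_\lambda$ which are independent of each other and of $W$. Since $\sum_\lambda\lambda^{-2}\leq\pi^2/6$, we have $\E[\|\xi\|^{2r}]\leq C$. The $r$-th difference of $g\in\G_r$ satisfies
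\[
\Bigl\|\sum_{i=0}^r(-1)^i\binom ri g(x+iy)\Bigr\|\leq\|y\|^r\,.
\]
With $\eta_i:=P_JX(T)+i\eps\xi$ it follows that, in the norm of $L^2(\Omega;\LL)$,
\begin{equation}\label{extrap}
\Bigl\|Y(t)-e^{\delta\Delta}\sum_{i=1}^r(-1)^{i-1}\binom ri\E\bigl[g(\eta_i)\big|\F_t\bigr]\Bigr\|\leq C\eps^r+\|X(T)-P_JX(T)\|\,.
\end{equation}
The last term tends to zero as $J\to\infty$. It thus suffices to estimate each $\E[g(\eta_i)|\F_t]$ from $M$ samples, with a bound which does not depend on $J$.

\medskip
\noindent{\bf Step 2.} Fix $i$, and let $\{(f_k,b_k)\}_{k=1}^n$ be a canonical system of $(\cE_J,1,i\eps)$. The map $Rx=((c_{f_k},x))_k$ is an isomorphism from $P_J\LL$ onto $\R^n$. The variance of $(c_f,\xi)$ is $|f|_1^2$ for $f\in\cE_J$. So \eqref{split} gives $R\eta_i=S+N$, where $S=Re^{\delta\Delta}P_JX(t)$ has law $\mathcal N(0,\operatorname{diag}(b_k^2))$, and $N$ is standard normal and independent of $\F_t$.

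Denote by $p_N$ and $p_{S+N}$ the densities, and put $w(s,y):=p_N(y-s)/p_{S+N}(y)$. Use $\omega'$ to draw independent points $y_1,\dots,y_M$ with density $p_{S+N}$, and write $w_m:=w(S,y_m)$. Then
\[
\E\bigl[g(\eta_i)\big|\F_t\bigr]=\E'\bigl[w_1\,g(R^{-1}y_1)\bigr]\,,\qquad\E'[w_1]=1\,.
\]
Our estimator is
\[
\frac1M\sum_{m=1}^M\min\{w_m,M\}\,g(R^{-1}y_m)\,.
\]
For fixed $S$, its variance is at most $M^{-1}\E'[\min\{w_1,M\}^2]\leq M^{-\theta}\E'[w_1^{1+\theta}]$. The norm of its bias is at most $\E'[(w_1-M)^+]$, which is bounded both by $1$ and by $M^{-\theta}\E'[w_1^{1+\theta}]$. Its mean square error is therefore at most
\begin{equation}\label{mse}
2M^{-\theta}\,\E\E'\bigl[w_1^{1+\theta}\bigr]=2M^{-\theta}\,\E\bigl[w(S,S+N)^\theta\bigr]\,.
\end{equation}

\noindent{\bf Step 3.} Put $u_k=(S_k+N_k)/\sqrt{1+b_k^2}$ and $\rho_k=b_k/\sqrt{1+b_k^2}$. Then
\[
w(S,S+N)=\prod_{k=1}^n(1+b_k^2)^{1/2}\exp\Bigl(\frac12(u_k-N_k)(u_k+N_k)\Bigr)\,.
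\]
The $2n$ centered Gaussian variables $u_k\pm N_k$ are independent. For each $k$, the product of the two standard deviations is $2\rho_k$. Using Bernoulli's inequality $(1-\rho^2)^{\theta^2}\leq1-\theta^2\rho^2$ and Lemma~\ref{l:det}, we find
\[
\E\bigl[w(S,S+N)^\theta\bigr]=\prod_{k=1}^n\frac{(1+b_k^2)^{\theta/2}}{(1-\theta^2\rho_k^2)^{1/2}}\leq\prod_{k=1}^n(1+b_k^2)^{\theta(1+\theta)/2}\leq e^{\theta(1+\theta)I_1(i\eps)}\,.
\]
Since $I_1(i\eps)\leq I_1(\eps)$, the assertion follows from \eqref{extrap} and \eqref{mse}.
\end{proof}

\section{Rates for the minimal sampling error of the BSPDE \eqref{bspde}}\label{s:rates}

\subsection{The growth of $I_0$ and $I_1$}

The first two lemmas rest on a change of variables. For $s>0$ put $v=\tanh4s$, and
\[
z_s(\zeta):=\frac{\cosh\zeta-v}{\cosh\zeta+v}\,.
\]
The function $\cosh$ maps the strip $\Sigma=\{|\operatorname{Im}\zeta|<\pi/2\}$ onto the right half-plane, and identifies only $\zeta$ with $-\zeta$. So $z_s$ maps $\Sigma$ onto the open unit disc in the same manner, and it is holomorphic near $\overline\Sigma$. The equation $e^{-8u_s(\zeta)}=z_s(\zeta)$ defines a decreasing bijection $u_s:[0,\infty)\to(0,s]$, with
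\[
|u_s'(\zeta)|=\frac{v\sinh\zeta}{4(\cosh^2\zeta-v^2)}=\frac{\sinh8s}{8}\cdot\frac{\sinh\zeta}{1+\cosh^2(4s)\sinh^2\zeta}\,.
\]
For any $\gamma\geq\cosh^2(4s)$, the last denominator lies between $\cosh^2\zeta$ and $(\cosh\zeta)^{2\gamma}\leq e^{\gamma\zeta^2}$. Hence
\begin{equation}\label{jac}
\frac{\sinh8s}{8}\,\zeta e^{-\gamma\zeta^2}\leq|u_s'(\zeta)|\leq\frac{\sinh8s}{8}\,\zeta\qquad\forall\,\zeta\geq0\,.
\end{equation}
The weight $\zeta\rd\zeta$ allows us to work with radial functions on $\R^2$.

\begin{lemma}\label{l:Kupper}
Let $d\geq1$. For all $0<s\leq T$ and $L\geq2$,
\[
K_1(s,\eps)\leq\frac{16\,(L+\log L)^2}{\pi^2\sinh8s}+C\,,
\]
where $C$ does not depend on $s$.
\end{lemma}

\begin{proof}
Let $f\in\cE$. Since $\Lambda\subset d+8\N_0$, we may write $f(u)=e^{-du}p(e^{-8u})$ with a real polynomial $p$. The function $F=p\circ z_s$ is even and holomorphic near $\overline\Sigma$. By \eqref{ell1}, $|F|\leq C|f|_1$ on $\overline\Sigma$. Take $\gamma=\cosh^2(4T)$, and define
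\[
\Phi(x):=F(|x|)\,e^{-\gamma|x|^2/2}\quad(x\in\R^2)\,,\qquad\widehat\Phi(\xi):=\int_{\R^2}\Phi(x)e^{-\mathrm ix\cdot\xi}\rd x\,.
\]
Then $f(s)=e^{-ds}\Phi(0)$, and by \eqref{jac},
\begin{equation}\label{Phi2}
\int_0^sf^2\rd u\geq e^{-2ds}\,\frac{\sinh8s}{16\pi}\,\|\Phi\|^2_{L^2(\R^2)}\,.
\end{equation}
If $\zeta^2=(x_1-\mathrm iy)^2+x_2^2$ with real $x_1,x_2,y$, then $2(\operatorname{Im}\zeta)^2=|\zeta^2|-\operatorname{Re}\zeta^2\leq2y^2$. Since $F$ is even, $\Phi$ extends holomorphically in $x_1$ to $\overline\Sigma$. As $\widehat\Phi$ is radial, we may take $\xi=(|\xi|,0)$ and move the $x_1$-integration to $\R-\mathrm i\pi/2$. This gives
\[
|\widehat\Phi(\xi)|\leq C|f|_1\,e^{-\pi|\xi|/2}\,.
\]
We split the inversion integral at $|\xi|=\varrho$. On the disc we use the Cauchy--Schwarz inequality and Plancherel's identity, and obtain
\[
|\Phi(0)|\leq\frac1{4\pi^2}\int_{\R^2}|\widehat\Phi|\rd\xi\leq\frac{\varrho}{2\sqrt\pi}\|\Phi\|_{L^2(\R^2)}+C(1+\varrho)e^{-\pi\varrho/2}|f|_1\,.
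\]
For $\varrho=\frac2\pi(L+\log L)$ the last term is at most $C\eps|f|_1$. Together with \eqref{Phi2},
\[
|f(s)|\leq\frac{2\varrho}{\sqrt{\sinh8s}}\Bigl(\int_0^sf^2\rd u\Bigr)^{1/2}+C\eps|f|_1\,.
\]
A further application of the Cauchy--Schwarz inequality proves the lemma.
\end{proof}

For $d\geq3$ this bound is asymptotically attained. The extremal function is a Bessel kernel, as it is for classical Christoffel functions at an end point; cf.~\cite{Lub}.

\begin{lemma}\label{l:d3}
Let $d\geq3$ and $0<t<T$. Then $I_\nu(\eps)/L^2\to\kappa(t)/\pi^2$ as $\eps\to0$, for $\nu=0,1$.
\end{lemma}

\begin{proof}
Consider the even entire function
\[
\mathcal B(\zeta):=\frac1\pi\int_{\{\xi\in\R^2:\,|\xi|\leq1\}}e^{\mathrm i\zeta\xi_1}\rd\xi\,.
\]
It is real on $\R$, and satisfies $\mathcal B(0)=1$ and $|\mathcal B(\zeta)|\leq e^{|\operatorname{Im}\zeta|}$. Plancherel's identity in $\R^2$ gives $\int_0^\infty\mathcal B(y)^2y\rd y=2$.

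Fix $s>0$ and $\eta>0$. Put $s'=s+\eta$ and $\varrho=\frac2\pi(L-2\log L)$. The relation $q(z_{s'}(\zeta))=\mathcal B(\varrho\zeta)$, $\zeta\in\Sigma$, defines a holomorphic function $q$ on the unit disc, since the singularity at $z_{s'}(0)$ is removable. It is bounded by $e^{\pi\varrho/2}$, and real on a real interval. Its Taylor coefficients $q_j$ are therefore real, with $|q_j|\leq e^{\pi\varrho/2}$. Let
\[
f(u):=e^{-d(u+\eta)}q\bigl(e^{-8(u+\eta)}\bigr)=\sum_{j\geq0}q_j\,e^{-(d+8j)\eta}\,e^{-(d+8j)u}\,.
\]
By \eqref{gauss}, the partial sums belong to $\cE$. They converge uniformly on $[0,\infty)$, and by {\bf (A)} also in $|\cdot|_0$. So $f$ may be used in \eqref{KI}. We have $f(s)=e^{-ds'}$, and
\[
\eps^2|f|_0^2\leq\eps^2e^{\pi\varrho}\sum_{\lambda\in\Lambda}e^{-2\eta\lambda}\sigma_\lambda^{-2}=C_\eta L^{-4}\,.
\]
By \eqref{jac}, the substitution $\zeta=y/\varrho$, and dominated convergence,
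\[
\int_0^sf^2\rd u\leq\frac{\sinh8s'}{8\varrho^2}\int_0^\infty e^{-2du_{s'}(y/\varrho)}\,\mathcal B(y)^2y\rd y=\bigl(1+o(1)\bigr)\,e^{-2ds'}\,\frac{\sinh8s'}{4\varrho^2}\,.
\]
Letting first $\eps\to0$ and then $\eta\to0$, we get
\[
\liminf_{\eps\to0}\frac{K_0(s,\eps)}{L^2}\geq\frac{16}{\pi^2\sinh8s}\,.
\]
Note that $\int_\delta^T8/\sinh(8s)\rd s=\kappa(t)$. Fatou's lemma, the inequality $I_0\leq I_1$, and Lemma~\ref{l:Kupper} now give the assertion.
\end{proof}

For $d=2$ the set $\Lambda$ has density zero, and the previous construction is not available. We use instead derivatives of the density of a sum of independent exponential random variables. That density can be made to concentrate inside $(\delta,T)$.

\begin{lemma}\label{l:d2}
Let $d=2$, $0<t<T$ and $\eta>0$. Then $I_0(\eps)\geq L^{2-\eta}$ for all sufficiently small $\eps$.
\end{lemma}

\begin{proof}
Fix $\beta\in(0,1)$, and define $x$ by $L=x^{1+2\beta}$. All statements below are meant for large $x$.

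\medskip
\noindent{\bf Step 1.} By \eqref{landau}, there is a set $\Lambda'\subset\Lambda\cap(x,x^{1+\beta}]$ such that $m:=\sum_{\lambda\in\Lambda'}\lambda^{-1}$ differs from $(\delta+T)/2$ by at most $1/x$. Then
\[
mx\leq\#\Lambda'\leq x^{1+\beta}\,,\qquad\sum_{\lambda\in\Lambda'}\lambda^{-2}\leq\frac Tx\,,\qquad|u-m|\geq\frac t3\quad\forall\,u\notin[\delta,T]\,.
\]
Let $n=\lfloor x^{1-\beta}\rfloor$, so that $n+2\leq\#\Lambda'$, and put $H(z)=\prod_{\lambda\in\Lambda'}(1+z/\lambda)^{-1}$. Let $V$ be the space of functions whose Laplace transform is $pH$, with a real polynomial $p$ of degree less than $n$. By partial fractions, $V$ is an $n$-dimensional subspace of $\cE$.

Take $0\neq f\in V$, normalized by $\int_{-1}^1|p(\mathrm i\xi)|^2\rd\xi=1$. We expand $p(\mathrm i\,\cdot)$ in Legendre polynomials. Laplace's integral representation bounds the $j$-th of them by $(1+2|z|)^j$ on $\mathbb C$, and so
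\begin{equation}\label{pbound}
|p(z)|\leq n(1+2|z|)^n\qquad\forall\,z\in\mathbb C\,.
\end{equation}
Since $|H(\mathrm i\xi)|^2\geq e^{-T/x}$ for $|\xi|\leq1$, Plancherel's identity gives
\begin{equation}\label{mass}
\int_0^\infty f^2\rd u\geq\frac{e^{-T/x}}{2\pi}\geq\frac18\,.
\end{equation}

\noindent{\bf Step 2.} We show that $f$ is small outside $[\delta,T]$. Let $z=y+\mathrm i\xi$ with $|y|\leq x/2$, and write $\langle\xi\rangle=(1+\xi^2/(4x^4))^{1/2}$. We have $0<\lambda+y\leq2x^2$ for $\lambda\in\Lambda'$. Therefore
\[
|H(z)|\leq H(y)\langle\xi\rangle^{-n-2}\,,\qquad1+2|z|\leq6x^2\langle\xi\rangle\,.
\]
Moreover, $\log H(y)\leq-ym+y^2T/x$, because $\log(1+a)\geq a-a^2$ for $|a|\leq1/2$. Laplace inversion along $\operatorname{Re}z=y$ and \eqref{pbound} yield, for $u\geq0$,
\[
|f(u)|\leq nx^2(6x^2)^n\exp\bigl(y(u-m)+y^2T/x\bigr)\,.
\]
The prefactor is $e^{o(x)}$. For $u\notin[\delta,T]$ choose $y=\vartheta x\operatorname{sign}(m-u)$ with $\vartheta=t/(6T)$. Then the exponent is at most $-\vartheta x|u-m|/2$. Hence, uniformly in the normalized $f\in V$,
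\begin{equation}\label{tails}
\int_0^\delta f^2\rd u+\int_T^\infty f^2\rd u\leq e^{-cx}\,.
\end{equation}

\noindent{\bf Step 3.} The coefficients of $f$ are the residues
\[
a_\lambda=\lambda\,p(-\lambda)\prod_{\lambda'\in\Lambda'\setminus\{\lambda\}}\frac{\lambda'}{\lambda'-\lambda}\,.
\]
Since $\Lambda'$ consists of integers, $|a_\lambda|\leq n(3x^2)^nx^{2\#\Lambda'}$. Assumption {\bf (A)} gives $\sigma_\lambda^{-1}\leq Ce^\lambda$, and thus
\[
\eps|f|_0\leq\exp\bigl(-x^{1+2\beta}+Cx^{1+\beta}\log x\bigr)\leq e^{-x}\,.
\]
With \eqref{mass} and \eqref{tails}, this shows $A(f)\geq e^{cx}B(f)$ on $V$, for $\nu=0$ and a smaller $c>0$. So a canonical system of $(V,0,\eps)$ has $b_k^2\geq e^{cx}$ for all $k$. By Lemma~\ref{l:det},
\[
I_0(\eps)\geq\frac{cnx}2\geq\frac c4\,L^{(2-\beta)/(1+2\beta)}\,.
\]
It remains to choose $\beta$ small.
\end{proof}

For $d=1$ we use the classical estimate for biorthogonal families due to Fattorini and Russell \cite{FR71,FR74}, in the following form. Suppose that $0<\lambda_1<\lambda_2<\cdots$ satisfy $\inf_k(\lambda_{k+1}-\lambda_k)>0$ and $\sum_k\lambda_k^{-1}<\infty$. Then for all $\delta,\eta>0$ there is a constant $C$ such that all finite sums satisfy
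\begin{equation}\label{FR}
|a_k|\leq Ce^{\eta\lambda_k}\Bigl\|\sum_ja_je^{-\lambda_j\,\cdot}\Bigr\|_{L^2(0,\delta)}\qquad\forall\,k\,.
\end{equation}

\begin{lemma}\label{l:d1}
Let $d=1$ and $0<t<T$. Then $I_1(0)<\infty$.
\end{lemma}

\begin{proof}
The set $\Lambda$ consists of the odd squares, so \eqref{FR} applies with $\eta=\delta/2$. For $f\in\cE$ and $s\geq\delta$ it gives $|f(s)|\leq C\sum_{\lambda}e^{-\lambda\delta/2}\,\|f\|_{L^2(0,\delta)}$. Hence $K_1(\cdot,0)$ is bounded on $[\delta,T]$.
\end{proof}

\subsection{The minimal error before the terminal time}

We may now prove \eqref{result}.

\begin{theorem}\label{t:main}
Let $D=(0,\pi)^d$, suppose that {\bf (A)} holds, and fix $r\geq1$ and $0<t<T$.
\begin{enumerate}[{\rm(i)}]
\item If $d=1$, then for every $\eta>0$ there is $c_\eta>0$ such that
\[
c_\eta M^{-1/2-\eta}\leq e_M(t)\leq CM^{-1/2}\qquad\forall\,M\geq1\,.
\]
\item If $d=2$, then
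\[
\lim_{M\to\infty}\frac{\log\log(1/e_M(t))}{\log\log M}=\frac12\,.
\]
\item If $d\geq3$, then
\[
\lim_{M\to\infty}\frac{\log(1/e_M(t))}{\sqrt{\log M}}=\pi r\,\Bigl(\log\frac{\tanh4T}{\tanh4(T-t)}\Bigr)^{-1/2}\,.
\]
\end{enumerate}
The same statements hold for $e_M^0(t)$.
\end{theorem}

\begin{proof}
We bound $e_M(t)$ from above and $e_M^0(t)$ from below. Theorem~\ref{t:upper} is used with $\lfloor M/r\rfloor$ in place of $M$, which changes $\log M$ by a bounded amount. For $M<r$ we use $e_M(t)\leq1$.

\medskip
\noindent{\bf Step 1.} Let $d=1$. The upper bound follows from Lemma~\ref{l:d1} and Theorem~\ref{t:upper}, with $\eps=0$ and $\theta=1$.

The lower bound is the classical one for quadrature. Fix $n$, and let $Rx\in\R^n$ collect the numbers $(\phi_\lambda,x)$ for the $n$ smallest $\lambda\in\Lambda$. By \eqref{split}, $RX(T)$ is a nondegenerate Gaussian vector, so its density is bounded below on $[0,1]^n$. Take a nonzero function $0\leq\chi\in C_c^\infty((0,1)^n)$ and $m=\lceil(2M)^{1/n}\rceil$. For small $c_n>0$, Lemma~\ref{l:signs} applies to
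\[
\psi_i(x)=c_nm^{-r}\chi(mRx-i)\qquad i\in\{0,\dots,m-1\}^n\,.
\]
We have $\beta_i\geq(\E[\psi_i(X(T))])^2\geq c_n'm^{-2r-2n}$, and at least $m^n/2$ indices lie outside $\mathcal J$. Hence $e_M^0(t)\geq c_n''M^{-1/2-r/n}$, where $n$ is arbitrary.

\medskip
\noindent{\bf Step 2.} Let $d\geq2$, $\eta\in(0,1)$, and put $L_M=\pi\sqrt{\kappa(t)^{-1}\log M}$. Lemma~\ref{l:Kupper} gives $I_1(\eps)\leq(\kappa(t)/\pi^2+o(1))L^2$. We apply Theorem~\ref{t:upper} with $\theta=\eta$ and $L=(1-\eta)L_M$. Since $(1+\eta)(1-\eta)^2<1$, its second term is bounded by a negative power of $M$ for large $M$. Thus
\[
e_M(t)\leq C\exp\bigl(-(1-\eta)rL_M\bigr)\qquad\text{for large }M\,.
\]

\noindent{\bf Step 3.} For $d\geq3$ take $L=(1+\eta)L_M$, and for $d=2$ take $L=(2\log M)^{1/(2-\eta)}$. By Lemmas~\ref{l:d3} and~\ref{l:d2}, respectively, the hypothesis of Theorem~\ref{t:lower} holds for large $M$. Therefore $\log(1/e_M^0(t))\leq(r+o(1))L$. Letting $\eta\to0$ here and in Step 2 proves (ii) and (iii).
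\end{proof}

\begin{remark}\label{r:finite}
If $\sigma$ is replaced by a truncation $P_J\sigma$, then $\cE$ is replaced by the finite-dimensional space $\cE_J$, and $I_1(0)<\infty$ for every $d$ and $t<T$. The proof of Theorem~\ref{t:upper} then gives the error $C_JM^{-1/2}$. So the rate for a fixed spectral truncation is the same in all dimensions. The difference lies in the constants $C_J$, which can be chosen bounded in $J$ if and only if $d=1$.
\end{remark}

\subsection{The minimal error on the whole time interval}

By \eqref{energy}, the minimal error for $\sup_{s\leq T}(\E[\|Y(s)-\widehat Y(s)\|^2])^{1/2}$ is $e_M(T)$. In view of \cite{KLM,AGM,AMP}, no algebraic rate can be expected here. The tools above give the order of $\log e_M(T)$.

\begin{theorem}\label{t:terminal}
Let $D=(0,\pi)^d$ with $d\geq1$. Suppose that {\bf (A)} holds, and that $\sigma_\lambda\geq c\lambda^{-p}$ on $\Lambda$ for some $p>0$. Then, for large $M$,
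\[
\exp\bigl(-C(\log M)^{1/3}\bigr)\leq e^0_M(T)\leq e_M(T)\leq\exp\bigl(-c(\log M)^{1/3}\bigr)\,.
\]
\end{theorem}

\begin{proof}
Here $\delta=0$, and we take $L$ large.

\medskip
\noindent{\bf Step 1.} We use \eqref{trivial} for $s\leq\eps^2$, and Lemma~\ref{l:Kupper} for $s>\eps^2$. This gives $I_1(\eps)\leq CL^3$. The upper bound follows from Theorem~\ref{t:upper}, with $\theta=1$ and $L$ a small multiple of $(\log M)^{1/3}$.

\medskip
\noindent{\bf Step 2.} Let $\beta=1/(8p+4)$ and $\eta=4\pi^2/L$. The set $\Lambda$ contains $j^2+d-1$ for all odd $j$, so its gaps near $\lambda$ are $O(\sqrt\lambda)$. We can therefore choose $\lambda_1,\dots,\lambda_n\in\Lambda\cap[e^{\beta L},e^{2\beta L}]$ with $\lambda_{k+1}\geq e^\eta\lambda_k$ and $cL^2\leq n\leq CL^2$. Let $V$ be the span of the functions $e^{-\lambda_ks}$.

By Cauchy's determinant formula, the distance in $L^2(0,\infty)$ from $e^{-\lambda_ks}$ to the span of the others is $(2\lambda_k)^{-1/2}\prod_{j\neq k}|\lambda_j-\lambda_k|/(\lambda_j+\lambda_k)$. Since $\int_0^\infty\log\coth(y/2)\rd y=\pi^2/4$, every $f=\sum_ka_ke^{-\lambda_ks}$ with $\|f\|_{L^2(0,\infty)}=1$ satisfies
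\[
|a_k|\leq\sqrt{2\lambda_k}\prod_{j\geq1}\coth^2(j\eta/2)\leq\sqrt{2\lambda_k}\,e^{\pi^2/(2\eta)}=\sqrt{2\lambda_k}\,e^{L/8}\,.
\]
As $\lambda_k^{p+1/2}\leq e^{L/4}$, we get $|f|_0\leq CLe^{3L/8}$. Furthermore, $\|f\|_{L^2(T,\infty)}\leq ne^{L/8-\lambda_1T}\leq1/2$, so that $A(f)\geq3/4$. Hence a canonical system of $(V,0,\eps)$ has $b_k\geq e^{L/2}$ for all $k$. By Proposition~\ref{p:lower}, $\log M\leq cL^3$ implies $e^0_M(T)\geq c(\eps/L)^r$. We conclude by taking $L$ to be a large multiple of $(\log M)^{1/3}$.
\end{proof}

\section{Consequences for space-time discretizations, and for SLQ}\label{s:cons}

\subsection{Unconditional rates with sampled conditional expectations}

The terminal data behind our lower bounds are regular. Let $r\geq2$ and $g=\psi\phi_d\in\G_r^0$, and put $v(s)=e^{(T-s)\Delta}\sigma$. The Malliavin derivatives of $Y_T=g(X(T))$ are
\[
D_sY_T=\psi'(X(T))[v(s)]\,\phi_d\,,\qquad D_{s'}D_sY_T=\psi''(X(T))[v(s),v(s')]\,\phi_d\,.
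\]
Thus $Y_T$ and these derivatives are bounded in every spatial Sobolev norm, and $\|(D_s-D_{s'})Y_T\|\leq\|\Delta\sigma\|\,|s-s'|$. The Malliavin bounds which \cite[Section 3]{PW} asks of the terminal datum therefore hold uniformly on $\G_r^0$. Nevertheless \eqref{hope} is impossible on this class for $d\geq2$, even if the constant in front of $M^{-\gamma}$ is allowed to grow like any power of $(h+\tau^{1/2})^{-1}$.

\begin{corollary}\label{c:uncond}
Let $D=(0,\pi)^d$ with $d\geq2$, suppose {\bf (A)}, and fix $0<t<T$ and $\gamma>0$. Consider mesh parameters with $\rho:=h+\tau^{1/2}\to0$. Suppose that for each of them, and for each $M$, some method with $M$ samples satisfies
\[
\sup_{g\in\G_r^0}\Bigl(\E'\E\bigl[\|Y(t)-Y^M_{h\tau}(t)\|^2\bigr]\Bigr)^{1/2}\leq C_0\,\rho+C_{h\tau}M^{-\gamma}\,,
\]
where $C_0$ is fixed and $C_{h\tau}\geq1$ does not depend on $M$. Then $\log C_{h\tau}\geq|\log\rho|^{2-o(1)}$. For $d\geq3$, moreover,
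\[
\log C_{h\tau}\geq\Bigl(\frac{\gamma\,\kappa(t)}{\pi^2r^2}-o(1)\Bigr)|\log\rho|^2\,.
\]
\end{corollary}

\begin{proof}
For $M=\lceil(C_{h\tau}/\rho)^{1/\gamma}\rceil$ we have $M\to\infty$ and $e^0_M(t)\leq(C_0+1)\rho$. By Theorem~\ref{t:main}, $\log M\geq|\log\rho|^{2-o(1)}$. For $d\geq3$ it gives $\log M\geq(\kappa(t)/(\pi r)^2-o(1))|\log\rho|^2$. It remains to note that $\gamma\log M\leq\log C_{h\tau}+|\log\rho|+\gamma\log2$.
\end{proof}

\subsection{The component $Z$, and problem SLQ with a random target}

Let $\alpha>0$ and $g\in\G_r$, and let $X$ still solve \eqref{spde}. Problem {\bf SLQ} with target $g(X(T))$ asks for the adapted square integrable control $U^*$ which minimizes
\[
\frac12\,\E\Bigl[\int_0^T\|X_U(s)\|^2+\|U(s)\|^2\rd s+\alpha\|X_U(T)-g(X(T))\|^2\Bigr]\,,
\]
where $\mathrm dX_U=[\Delta X_U+U]\rd s+\sigma\rd W$ and $X_U(0)=0$. In \cite{PW} the target is deterministic. We denote by $e_M^Y(t)$, $e_M^Z(t)$ and $e_M^U(t)$ the minimal errors over $\G_r$ for approximating $Y$, $Z$ and $U^*$ in $L^2(\Omega\times(0,t);\LL)$. They are defined as in Definition~\ref{d:method}, with outputs in this space.

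\begin{theorem}\label{t:ZU}
Let $D=(0,\pi)^d$, suppose {\bf (A)}, and fix $r\geq1$, $\alpha>0$ and $0<t<T$. If $d=1$, then $e^Y_M(t)$, $e_M^Z(t)$ and $e_M^U(t)$ are $O(M^{-1/2})$. If $d\geq2$, then assertions {\rm(ii)} and {\rm(iii)} of Theorem~\ref{t:main} hold for each of them.
\end{theorem}

\begin{proof}
{\bf Step 1.} By \eqref{energy}, $e_M^Y(t)\leq\sqrt t\,e_M(t)$ and $e_M^Z(t)\leq e_M(t)$. Conversely, for $0<s<t$ we have
\[
Y(s)=\frac1{t-s}\int_s^te^{(u-s)\Delta}\,\E[Y(u)|\F_s]\rd u\,.
\]
Inserting an approximation of $Y$ shows $e_M(s)\leq(t-s)^{-1/2}e_M^Y(t)$. The assertions for $e_M^Y(t)$ follow from Theorem~\ref{t:main}, since $\kappa(s)\to\kappa(t)$ as $s\uparrow t$.

\medskip
\noindent{\bf Step 2.} For $g\in\G_r^0$, the processes $Y$ and $Z$ are multiples of $\phi_d$, and
\[
Y(t)=e^{-d\delta}\,\E\bigl[g(X(T))\bigr]+\int_0^te^{d(t-s)}Z(s)\rd W(s)\,.
\]
We estimate the expectation by an average of $M$ further samples. In the integral we insert an approximation of $Z$, after projecting it onto the adapted processes. This gives $e_{2M}^0(t)\leq M^{-1/2}+e^{dT}e_M^Z(t)$. For $d\geq2$ the term $M^{-1/2}$ is negligible by Theorem~\ref{t:main}, which settles the assertions for $e_M^Z(t)$.

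\medskip
\noindent{\bf Step 3.} Problem {\bf SLQ} decouples along an orthonormal eigenbasis of $-\Delta$. Fix a basis function with eigenvalue $\lambda$, and let $x,u,y$ be the corresponding coefficients of $X_{U^*}$, $U^*$ and $Y$. By the maximum principle, which is also sufficient for this convex problem, $u$ is characterized by
\[
\mathrm du=(\lambda u+x)\rd s+z\rd W\,,\qquad u(T)=-\alpha\bigl(x(T)-y(T)\bigr)\,,
\]
for some adapted square integrable $z$. Let $p_\lambda$ solve $p'=2\lambda p+p^2-1$ with $p(T)=\alpha$. It takes values in $[0,\max\{1,\alpha\}]$. Put $q_\lambda(s)=\alpha\exp(-\int_s^Tp_\lambda)$. The drifts of $x$ and $y$ are $-\lambda x+u$ and $\lambda y$, so It\^o's formula shows that the feedback $u=-p_\lambda x+q_\lambda y$ solves this system.

Let $\mathcal P(s)$ and $\mathcal Q(s)$ be the diagonal operators with entries $p_\lambda(s)$ and $q_\lambda(s)$. Put $(\mathcal LU)(s)=\int_0^se^{(s-s')\Delta}U(s')\rd s'$. Since $X_U=X+\mathcal LU$, we have shown that
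\[
(1+\mathcal P\mathcal L)U^*=\mathcal QY-\mathcal PX\,.
\]
The operators $\mathcal P(s)$, $\mathcal Q(s)$ and $\mathcal Q(s)^{-1}$ are uniformly bounded. Also, $\mathcal P\mathcal L$ is a Volterra operator with bounded kernel, so $1+\mathcal P\mathcal L$ has a bounded inverse on $L^2(\Omega\times(0,t);\LL)$. Thus $Y$ and $U^*$ correspond under an affine isomorphism of this space which does not depend on $g$. Consequently $e_M^U(t)$ and $e_M^Y(t)$ agree up to factors independent of $M$, and Step 1 completes the proof.
\end{proof}

\end{document}
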